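\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Inference in Random Equilibrium Networks beyond the Edge of Chaos:
A Stochastic Continuation with Dimension-Free Query Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
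\begin{document}
\maketitle

\begin{abstract}
We study inference in a deep equilibrium network with $n$ neurons and
independent Gaussian weights, posed as solving $h=u+W\psi(h)$. Existing
convergence guarantees stop at or before the edge of chaos, and it has been
open whether an equilibrium can be approximated efficiently beyond it. We show
that it can, to any fixed accuracy. For every continuous activation bounded by
$M$, however steep, and every input law, a randomized solver using $2K$ products
with $W$ and $W^T$ reaches root-mean-square residual $3M(1+\ln K)/K$ with
probability tending to one as $n\to\infty$. At fixed accuracy it takes $O(n^2)$
operations. The solver moves each neuron along a planar martingale that ends on
the graph of the activation.

The transpose is necessary. For Lipschitz activations in the chaotic phase,
every solver that multiplies only by $W$ needs $\Omega(n)$ products to reach a
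small constant residual. This includes fixed-point iteration and the Anderson,
Broyden, and Newton--GMRES methods. Outside that phase a bounded number of such
products suffices. We extend the algorithm to accuracy in every coordinate and
to weights with an additional low-rank component.
\end{abstract}

\section{Introduction}
A deep equilibrium network (DEQ) returns a fixed point of a single
layer~\cite{bai}. The cost of inference is therefore the cost of root finding,
and a basic question is which networks admit a fast root finder. The standard
test case is a network at initialization, with independent Gaussian
weights~\cite{agarwala}. This is also the classical model of a recurrent neural
circuit~\cite{scs}.

The model has two phases. At low gain, iteration of the layer converges. Above a
critical gain, called the edge of chaos, nearby trajectories separate.
Equilibria still exist by Brouwer's theorem, and calculations in statistical
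physics predict exponentially many unstable ones~\cite{wainrib,stubenrauch}.
These results leave open whether any efficient algorithm can find one, even
approximately. Is the edge of chaos a computational threshold for inference, or
only a limitation of the solvers in use?

We answer this question for every fixed accuracy. The answer depends on how the
solver accesses the weights. With products by both $W$ and $W^T$, there is no
threshold. For an activation bounded by $M$, residual $\varepsilon$ is reached
with $O((M/\varepsilon)\log(M/\varepsilon))$ products
(Theorem~\ref{thm:main}). This number depends on neither the width of the
network nor the slope of the activation. A product with $W^T$ is the operation
already performed by backpropagation through the layer.

With products by $W$ alone, the edge of chaos is the exact threshold. A bounded
number of products suffices up to it (Proposition~\ref{prop:ordered}). Beyond it
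the number must be proportional to $n$, which is the cost of reading the whole
matrix (Theorem~\ref{thm:lower}). The usual DEQ solvers belong to this second
class.

The algorithm is a continuation in the activation. We replace the graph of
$\psi$ by a finite sequence of planar sets ending at that graph, and move each
neuron from one set to the next by a random step. No branch of exact solutions
is tracked, so folds and singular Jacobians play no role.
Section~\ref{sec:bird} explains the mechanism. Sections~\ref{sec:neuron}
and~\ref{sec:inference} prove the upper bound, and Section~\ref{sec:lower}
proves the obstruction. The final sections give extensions and the scope of the
guarantees.

\section{Related work and computational complexity}

\subsection{Equilibrium architectures and convergence guarantees}
Guarantees for DEQ inference usually constrain the weights. Examples are
Perron--Frobenius conditions~\cite{elghaoui}, monotonicity~\cite{winston}, and
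non-Euclidean contraction~\cite{jafarpour}. Lyapunov diagonal stability was
recently shown to give global convergence of firing-rate dynamics~\cite{lds}.
For the layer $\tanh(gWx+u)$, each condition forces the eigenvalues of $gW$ to
have real part below one. By the circular law, none holds for large Gaussian
networks with $g>1$. Agarwala and Schoenholz~\cite{agarwala} study random DEQs
directly and relate the stability of iteration to the scale and ensemble of the
weights.

For arbitrary weights, approximating an equilibrium in every coordinate
includes approximating a Nash equilibrium of a two-action polymatrix game. That
problem is PPAD-hard at constant accuracy~\cite{purecircuit}. Worst-case
hardness does not decide the random case.

\subsection{Equilibria in the chaotic phase}
The transition to chaos was identified by Sompolinsky, Crisanti, and
Sommers~\cite{scs}. We use the criterion in the form familiar from signal
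propagation~\cite{poole}. Wainrib and Touboul~\cite{wainrib} estimate the number
of equilibria above the transition. Stubenrauch et al.~\cite{stubenrauch}
describe their distribution and locate them numerically. Minimizing the squared
residual is also a standard way to find fixed points of recurrent
networks~\cite{sussillo}. The computational question is implicit in this
literature. We know of no earlier algorithm with a guarantee in the chaotic
phase, and of no query lower bound for it.

\subsection{Incremental algorithms for random problems}
Building a solution from orthogonal increments is an idea of Subag~\cite{subag}
and Montanari~\cite{montanari}, developed further in~\cite{ams}. El Alaoui and
Sellke~\cite{alaouisellke} and Montanari and Zhou~\cite{zhou} use products with
a Gaussian matrix and its transpose to control the empirical law of $Wx$. Our
solver belongs to this family. The equilibrium problem adds a nonlinear
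constraint between $x_i$ and $(Wx)_i$ at each index $i$.

The closest work on root finding is that of Montanari and Subag~\cite{ms1,ms2},
who solve systems of independent isotropic Gaussian equations on a sphere. Their
analysis uses rotational invariance, which a coordinatewise activation does not
have.

Several other ingredients have known antecedents. Our backward step resembles
the signed-distance scheme for curvature flow of Esedoglu, Ruuth, and
Tsai~\cite{esedoglu}. The link between such flows and martingales that hit a
target appears in Soner and Touzi~\cite{soner}. Adaptive Gaussian conditioning
is due to Bolthausen~\cite{bolthausen} and Bayati and Montanari~\cite{bayati}.
Lower bounds that limit the progress of each matrix product appear
in~\cite{simchowitz,celentano}.

\subsection{Contribution and remaining boundary}
The new step is to prove that a suitable martingale exists for every bounded
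continuous activation. A planar inequality and a finite-dimensional fixed-point
argument give it, with no assumption on the geometry of the solution set.

Our guarantees concern residuals, with the accuracy fixed before $n\to\infty$.
They do not bound the distance to an exact equilibrium. The solver uses a finite
table that depends on the activation, the input law, and the accuracy, but not
on $n$ or on the instance. We do not bound the size of this table in terms of
the accuracy.

\section{The random network and computational problem}
Let $W\in\R^{n\times n}$ have independent $N(0,1/n)$ entries. Let the input
$u\in\R^n$ be independent of $W$, with independent entries of an arbitrary law
$\nu$. Let $\psi:\R\to[-M,M]$ be continuous, with $M>0$, and apply it
coordinatewise. The equilibrium equation is
\begin{equation}\label{eq:model}
 h=u+W\psi(h).
\end{equation}
The layer $\varphi(gWx+u)$ with gain $g$ corresponds to $\psi=g\varphi$. A fixed
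data point passed through a Gaussian input layer gives a Gaussian $\nu$.

For vectors in $\R^n$ we write $\ip vw=n^{-1}\sum_iv_iw_i$ and
$\norm v^2=\ip vv$. Unit vectors in $\R^n$ refer to this norm. For a random
variable $\norm\cdot$ is the $L^2$ norm, and for a matrix it is the operator
norm. The ordinary Euclidean norm is $|\cdot|$. The objective is to make
\[
 \Res(h)=\norm{h-u-W\psi(h)}
\]
at most $\varepsilon$. Equivalently, $h$ must be an exact equilibrium for an
input within $\varepsilon$ of $u$.

A solver knows $\psi$, $\nu$, and $u$, and may be randomized. It accesses $W$
through adaptively chosen \emph{forward products} $v\mapsto Wv$ and
\emph{transposed products} $v\mapsto W^Tv$. A layer evaluation or a
Jacobian--vector product costs one forward product. Running time counts real
arithmetic operations, square roots, comparisons, evaluations of $\psi$, and
Gaussian or uniform draws.

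We use four classical results.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \emph{Gaussian Poincar\'e inequality.} If $G$ is a standard Gaussian
vector and $f$ is Lipschitz, then $\Var f(G)\le\E|\nabla f(G)|^2$, with equality
only for affine $f$.
\item \emph{Poincar\'e--Miranda theorem.} A continuous map from a box in $\R^m$
to $\R^m$ has a zero if, for each $j$, its $j$th component is nonpositive on the
lower $j$th face and nonnegative on the upper one.
\item \emph{Kakutani's theorem.} A correspondence from a nonempty compact convex
subset of $\R^m$ to itself, with closed graph and nonempty convex values, has a
fixed point.
\item \emph{Gaussian singular values}~\cite{davidson}. For $m\le N$, all
singular values of an $N\times m$ standard Gaussian matrix are within
$\sqrt m+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$. In particular,
$\norm W\le3$ except with probability $2e^{-n/2}$.
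\end{enumerate}

\section{The continuation from a bird's-eye view}\label{sec:bird}
An equilibrium is a list of $n$ points $(h_i,x_i)$ on the graph of $\psi$ that
satisfy the linear relation $h=u+Wx$. We enforce the first condition exactly and
the second approximately. This section is informal.

\paragraph{Project a planar Gaussian step.}
At step $k$, each neuron receives two Gaussian numbers: $\xi_k$ from a forward
product and $\zeta_k$ from a transposed product. It takes a planar step driven
by these numbers and projects onto the next set of the continuation. We choose
the sets so that its position is a martingale.

\paragraph{Account for the increments.}
Let $a_k$ be the size of the $k$th increment of $x$. Multiplying that increment
by $W$ gives fresh Gaussian noise of size $a_k$. The next increment of $h$ must
therefore contain $\sigma_{k+1}\xi_{k+1}$ with $\sigma_{k+1}\approx a_k$.
Projection adds a correction to $h$, of size $r_k$. To make $Wx$ contain this
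correction too, we multiply it by $W^T$ and let the next increment of $x$
correlate with the answer. If that increment has inner product $d_{k+1}$ with
$\zeta_{k+1}$, then any correction with $r_k\le|d_{k+1}|$ can be produced.

\paragraph{Let a product of step sizes decay.}
The Poincar\'e inequality gives $a_kr_k\le\sigma_kd_k$ for every activation. We
choose $\sigma_k=\theta a_{k-1}$ and arrange $|d_k|=\theta r_{k-1}$, with
$\theta$ slightly below one. Then $a_kr_k$ shrinks by $\theta^2$ at each step.
The terminal condition $r_K=a_K$ makes both final increments small. The total
error is of order $(1-\theta)M+\theta^KM$.

\section{Continuation of a single neuron}\label{sec:neuron}

\subsection{Barriers and one backward step}
The intermediate sets need not be graphs. We keep only a separation property.

\begin{definition}[Barrier]
An \emph{$M$-barrier} is a closed set $\Gamma\subset\R\times[-M,M]$ that meets
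every continuous path $\pi:[0,1]\to\R^2$ with $\pi_2(0)<-M$ and $\pi_2(1)>M$.
\end{definition}

The graph of $\psi$ is an $M$-barrier by the intermediate value theorem. A
barrier meets every vertical line. Positive rescaling of the two axes takes
barriers to barriers, with $M$ rescaled.

\begin{lemma}[One backward step]\label{lem:step}
Let $\Gamma$ be an $M$-barrier and let $G$ be a standard Gaussian vector in
$\R^2$. There are an $M$-barrier $\Gamma'$ and a Borel map
$T:\Gamma'\times\R^2\to\Gamma$ such that, for every $z\in\Gamma'$,
\[
 \E\,T(z,G)=z,\qquad \E\,|T(z,G)-z-G|^2\le1.
\]
\end{lemma}
\begin{proof}
Let $\Omega$ be the component of $\R^2\setminus\Gamma$ containing $\{w_2>M\}$.
It is open and path connected, so it does not meet $\{w_2<-M\}$. Its boundary
lies in $\Gamma$. Put $s(w)=\dist(w,\Gamma)$ on $\Omega$ and
$s(w)=-\dist(w,\Gamma)$ elsewhere. A segment from $\Omega$ to its complement
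meets $\Gamma$, so $s$ is $1$-Lipschitz. For $R>M$ we have $s(w_1,R)\ge R-M$ and
$s(w_1,-R)\le M-R$. Comparing $w$ with these two points for large $R$ gives
\begin{equation}\label{eq:signed}
 |s(w)-w_2|\le M.
\end{equation}

Let $\Pi(w)$ be the lexicographically least nearest point of $\Gamma$ to $w$.
This map is Borel, and $|\Pi(w)-w|=|s(w)|$. Define
\[
 \bar s(p)=\E\,s(p+G),\qquad \bar\Pi(p)=\E\,\Pi(p+G).
\]
Both are Gaussian convolutions of functions of linear growth, hence continuous.
By \eqref{eq:signed},
\begin{equation}\label{eq:averages}
 |\bar s(p)-p_2|\le M,\qquad |\bar\Pi_2(p)|\le M,\qquad
 |\bar\Pi(p)-p|\le|p_2|+M+1.
\end{equation}
The set $\Sigma=\{\bar s=0\}$ is closed and lies in $\R\times[-M,M]$. On it,
$\bar\Pi$ moves points by at most $2M+1$, so $\bar\Pi|_\Sigma$ is proper.
Therefore $\Gamma'=\bar\Pi(\Sigma)$ is a closed subset of $\R\times[-M,M]$.

Given a path $\pi$ as in the definition, consider the map
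\[
 (p_1,p_2,t)\longmapsto
 \bigl(\bar\Pi_1(p)-\pi_1(t),\ \bar s(p),\ \pi_2(t)-\bar\Pi_2(p)\bigr)
\]
on $[-R,R]\times[-M,M]\times[0,1]$. For large $R$, the bounds
\eqref{eq:averages} give the sign conditions of the Poincar\'e--Miranda theorem.
At a zero we have $p\in\Sigma$ and $\bar\Pi(p)=\pi(t)$. Thus $\Gamma'$ is an
$M$-barrier.

For $z\in\Gamma'$, let $p$ be the lexicographically least point of the compact
set $\Sigma\cap\bar\Pi^{-1}(z)$. This choice is Borel in $z$. Set
$T(z,G)=\Pi(p+G)$, which has mean $z$. The displacement $D=\Pi(p+G)-p-G$
satisfies $T(z,G)-z-G=D-\E D$. Since $\bar s(p)=0$, the Poincar\'e inequality
gives
\[
 \E|D-\E D|^2\le\E|D|^2=\E\,s(p+G)^2=\Var s(p+G)\le1.\qedhere
\]
\end{proof}

\subsection{Rules and their step sizes}
Fix $K\ge1$. Take independent variables $U\sim\nu$, $\omega$ uniform on $[0,1]$,
and standard Gaussians $\xi_1,\zeta_1,\ldots,\xi_K,\zeta_K$. Let $\F_k$ be
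generated by $U$, $\omega$, and the first $k$ Gaussian pairs. For a
square-integrable $Y$ put
\[
 \Delta_0Y=\E[Y\mid\F_0],\qquad
 \Delta_kY=\E[Y\mid\F_k]-\E[Y\mid\F_{k-1}]\quad(1\le k\le K).
\]

A \emph{rule} is a square-integrable Borel function $S$ of these variables. It
prescribes the preactivation $U+S$ and the activation $X=\psi(U+S)$. A
\emph{table rule} takes rational constant values on the cells of a finite
rational grid. Table rules are dense in $L^2$.

Given a rule and $\sigma\in[0,\infty)^K$, set $Y_0=\Delta_0S$ and
$Y_k=\Delta_kS-\sigma_k\xi_k$ for $k\ge1$. Define
\[
 a_k=\norm{\Delta_kX},\quad r_k=\norm{Y_k}\quad(0\le k\le K),\qquad
 d_k=\E[X\zeta_k]=\E[\Delta_kX\,\zeta_k]\quad(1\le k\le K).
\]
Each of the families $(\Delta_kX)$ and $(Y_k)$ consists of martingale
differences, so each is orthogonal in $L^2$. In particular,
\begin{equation}\label{eq:budget}
 \sum_{k=0}^Ka_k^2=\norm X^2\le M^2,\qquad |d_k|\le a_k.
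\end{equation}
With $\sigma_{K+1}=d_{K+1}=0$ and $b=(b_0,\ldots,b_K)\in[-1,1]^{K+1}$, the
\emph{defect} is
\begin{equation}\label{eq:defect}
 \mathcal E(S,\sigma,b)=
 \Bigl(\sum_{k=0}^K(a_k-\sigma_{k+1})^2\Bigr)^{1/2}
 +\Bigl(\sum_{k=0}^K(r_k-b_kd_{k+1})^2\Bigr)^{1/2}.
\end{equation}
Section~\ref{sec:inference} shows that the defect bounds the limiting residual
of a solver.

\begin{proposition}[A rule for every schedule]\label{prop:rule}
For all positive $\sigma_1,\ldots,\sigma_K$ and $\lambda_1,\ldots,\lambda_K$
there is a rule with $r_0=0$ and
\begin{equation}\label{eq:key}
 r_k\le\sigma_k,\qquad
 r_k^2+\lambda_k^2a_k^2\le2\lambda_k\sigma_kd_k\qquad(1\le k\le K).
\end{equation}
\end{proposition}
\begin{proof}
Let $L_k(h,x)=(h,\lambda_kx)/\sigma_k$, and let $\Gamma_K$ be the graph of
$\psi$. For $k=K,\ldots,1$, apply Lemma~\ref{lem:step} to $L_k\Gamma_k$. Call the
resulting map $T_k$ and put $\Gamma_{k-1}=L_k^{-1}\bigl((L_k\Gamma_k)'\bigr)$.
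Every $\Gamma_k$ is an $M$-barrier.

Let $Z_0$ be the lowest point of $\Gamma_0$ with first coordinate $U$, and
define
\[
 Z_k=L_k^{-1}T_k\bigl(L_kZ_{k-1},(\xi_k,\zeta_k)\bigr)\in\Gamma_k.
\]
By the lemma, $Z_k-(U,0)$ is a square-integrable martingale. Since
$Z_K\in\Gamma_K$, we can write $Z_K=(U+S,\psi(U+S))$ for a rule $S$. Then
$\Delta_0S=0$ and $Z_k-Z_{k-1}=(\Delta_kS,\Delta_kX)$. The second-moment bound
of the lemma becomes
\[
 \norm{\Delta_kS-\sigma_k\xi_k}^2+
 \norm{\lambda_k\Delta_kX-\sigma_k\zeta_k}^2\le\sigma_k^2.
\]
Dropping the second term gives the first inequality in \eqref{eq:key}.
Expanding that term gives the second.
\end{proof}

\subsection{A self-consistent schedule}
The rule depends on the schedule $(\sigma,\lambda)$, while a small defect
requires the schedule to match the rule. We satisfy both requirements at a fixed
point.

\begin{theorem}[A rule with small defect]\label{thm:design}
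For $K\ge1$, $\theta\in[1/2,1]$, and $\eta>0$, there are a table rule $S$ and
vectors $\sigma,b$ with
\[
 \mathcal E(S,\sigma,b)<3(1-\theta)M+2\theta^KM+\eta.
\]
\end{theorem}
\begin{proof}
\emph{The moment set.} Associate with a rule the finite vector
$\mu=(\alpha,\beta,\gamma,d)$, where
\[
 \alpha_k=\norm{\Delta_kX}^2,\quad\beta_k=\norm{\Delta_kS}^2\quad(0\le k\le K),
 \qquad\gamma_k=\E[S\xi_k]\quad(1\le k\le K).
\]
This vector does not depend on the schedule. It is continuous in $S\in L^2$,
because $\psi$ is bounded and continuous.

The set of these vectors is convex. Given two rules and $p\in(0,1)$, use the
first when $\omega<p$ and the second otherwise, rescaling $\omega$ to $[0,1]$ in
each case. Since $\omega$ is $\F_0$-measurable, all moments are averaged with
weights $p$ and $1-p$.

Let $\mathcal C$ be the closure of this set. For $\mu\in\mathcal C$ define
\[
 a_k=\sqrt{\alpha_k},\qquad r_0=\sqrt{\beta_0},\qquad
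 r_k=(\beta_k-2\sigma_k\gamma_k+\sigma_k^2)^{1/2}\quad(k\ge1).
\]
These agree with the earlier definitions for an actual rule. The inequalities
\eqref{eq:budget} and $\gamma_k^2\le\beta_k$ persist in $\mathcal C$. Hence $r_k$
is well defined and $r_k\ge|\sqrt{\beta_k}-\sigma_k|$ for $k\ge1$. The set
$\mathcal C_0=\{\mu\in\mathcal C:\max_k\beta_k\le4M^2\}$ is compact and convex.

\emph{The correspondence.} For $(\sigma,t)\in[0,M]^K\times[0,1]^K$, let
$\Phi(\sigma,t)$ consist of those $\mu\in\mathcal C$ with $\beta_0=0$ and
\begin{equation}\label{eq:constraints}
 r_k^2\le\sigma_k^2,\qquad
 (1-t_k)^2r_k^2+t_k^2a_k^2\le2t_k(1-t_k)\sigma_kd_k\qquad(1\le k\le K).
\end{equation}
These constraints are affine in $\mu$ and jointly continuous. They imply
$\sqrt{\beta_k}\le2M$. Thus $\Phi$ has closed graph and convex values contained
in $\mathcal C_0$. If every $\sigma_k>0$ and every $t_k\in(0,1)$, then
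$\Phi(\sigma,t)$ is nonempty by Proposition~\ref{prop:rule} with
$\lambda_k=t_k/(1-t_k)$. Compactness of $\mathcal C_0$ and closedness of the
graph extend nonemptiness to all $(\sigma,t)$.

Put $\rho_k=|d_{k+1}|/\theta$ for $0\le k<K$ and $\rho_K=a_K$. On
$[0,M]^K\times[0,1]^K\times\mathcal C_0$, send $(\sigma,t,\mu)$ to
$\{\sigma'\}\times\{t'\}\times\Phi(\sigma,t)$, where
\[
 \sigma_k'=\theta a_{k-1},\qquad
 t_k'=\min\{1,\max\{0,\ t_k+\rho_k-r_k\}\}.
\]
Kakutani's theorem gives a fixed point $(\sigma,t,\mu)$.

\emph{Decay at the fixed point.} For $1\le k\le K$ there are three cases.
\begin{itemize}[leftmargin=2em]
\item If $0<t_k<1$, then $r_k=\rho_k$. The arithmetic--geometric mean inequality
in \eqref{eq:constraints} gives $a_kr_k\le\sigma_kd_k$.
\item If $t_k=1$, then $r_k\le\rho_k$, and \eqref{eq:constraints} gives $a_k=0$.
\item If $t_k=0$, then $\rho_k\le r_k$, and \eqref{eq:constraints} gives $r_k=0$.
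Hence $\rho_k=0$.
\end{itemize}
In every case,
\[
 r_k\le\rho_k,\qquad a_k\rho_k\le\sigma_k|d_k|=\theta^2a_{k-1}\rho_{k-1}.
\]
By \eqref{eq:budget}, $a_0\rho_0\le a_0a_1/\theta\le M^2/(2\theta)\le M^2$.
Iterating gives $a_K^2=a_K\rho_K\le\theta^{2K}M^2$. Therefore
\[
 r_K\le a_K\le\theta^KM.
\]

\emph{The defect.} Since $\sigma_{k+1}=\theta a_k$ for $k<K$, the first term of
\eqref{eq:defect} is at most $(1-\theta)M+\theta^KM$. For $0\le k<K$ we have
$\theta r_k\le|d_{k+1}|$, using $r_0=0$ when $k=0$. Choose $b_k\in[-1,1]$ with
$b_kd_{k+1}=\theta r_k$, and put $b_K=0$. The second term is then at most
\[
 (1-\theta)\Bigl(\sum_{k<K}r_k^2\Bigr)^{1/2}+r_K
 \le\frac{1-\theta}{\theta}M+\theta^KM.
\]
The sum of the two terms is at most $3(1-\theta)M+2\theta^KM$. For fixed
$\sigma$ and $b$, the defect is continuous in $\mu$. Moment vectors of table
rules are dense in $\mathcal C$, which completes the proof.
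\end{proof}

\section{Inference theorems}\label{sec:inference}

\subsection{The solver}
Fix a rule $S$ and vectors $\sigma,b$, and let $n>K$. The numbers $a_k,r_k,d_k$
are now those of this rule. The solver keeps one copy of the scalar variables at
each neuron, with $u_i$ in place of $U$. We use the same letters
$\omega,\xi_k,\zeta_k$ for the resulting vectors. Each occurrence of $N$ below
is a fresh standard Gaussian vector drawn by the solver.

Draw the vector $\omega$. For $k=0,\ldots,K-1$ perform the following steps. Here
$P_k$ and $\tilde P_k$ are the orthogonal projections onto the spans of
$e_0,\ldots,e_k$ and $f_0,\ldots,f_k$, respectively, and
$P_{-1}=\tilde P_{-1}=0$.
\begin{enumerate}[leftmargin=2em]
\item Evaluate the functions $\Delta_kX$ and $Y_k$ at every neuron. Call the
resulting vectors $x_k$ and $y_k$.
\item If $a_k>0$, normalize $(I-P_{k-1})x_k$ to a unit vector $e_k$ and set
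\[
 z_k=(I-\tilde P_{k-1})We_k+\tilde P_{k-1}N.
\]
If $a_k=0$, set $e_k=0$ and $z_k=N$.
\item If $r_k>0$, normalize $(I-\tilde P_{k-1})y_k$ to a unit vector $f_k$ and
set
\[
 \tilde z_k=(I-P_k)W^Tf_k+P_kN.
\]
If $r_k=0$, set $f_k=0$ and $\tilde z_k=N$.
\item Set $\xi_{k+1}=z_k$ and $\zeta_{k+1}=b_k\tilde z_k+(1-b_k^2)^{1/2}N$.
\end{enumerate}
If a vector to be normalized vanishes, use any unit vector orthogonal to the
earlier members of its family. The output is $h=u+S$, with $S$ evaluated at
every neuron. The solver uses at most $K$ products of each kind. For the
analysis only, we also perform steps 1--3 at $k=K$.

\begin{lemma}[Exactly Gaussian answers]\label{lem:fresh}
The vectors $z_0,\tilde z_0,\ldots,z_K,\tilde z_K$ and the vectors $N$ drawn in
step 4 are independent standard Gaussian vectors, independent of $(u,\omega)$.
\end{lemma}
\begin{proof}
At any time, let $P$ and $\tilde P$ project onto the spans of the forward and
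transposed queries made so far. The history determines $WP$ and $\tilde PW$. We
claim that, conditionally on the history, $(I-\tilde P)W(I-P)$ has the law of
$(I-\tilde P)W'(I-P)$ for an independent copy $W'$ of $W$.

This holds initially. A new forward query $e$ is determined by the history and
satisfies $Pe=0$. It reveals only $(I-\tilde P)We$. The restriction of the
Gaussian block to the orthogonal complement of $e$ is independent of this
vector, so the claim persists. Transposed queries are symmetric.

Since $|e|^2=n$, the vector $W'e$ is standard Gaussian. Hence
$(I-\tilde P)We+\tilde PN$ is standard Gaussian conditionally on the history.
The same holds in step 3, and for all fresh draws.
\end{proof}

\begin{proposition}[The defect bounds the residual]\label{prop:realize}
For every $\eta>0$, the output satisfies
$\Res(h)\le\mathcal E(S,\sigma,b)+\eta$ with probability tending to one as
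$n\to\infty$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:fresh}, the variables at different neurons are independent and
identically distributed. At each neuron, $(u_i,\omega,\xi,\zeta)$ has the law
used in Section~\ref{sec:neuron}. The law of large numbers therefore applies to
all inner products among the vectors $x_k,y_k,z_k,\tilde z_k$. Write $o(1)$ for
a scalar or vector that tends to zero in probability, in the norm $\norm\cdot$
for vectors.

The Gram matrices of $(x_k)$ and $(y_k)$ tend to
$\operatorname{diag}(a_k^2)$ and $\operatorname{diag}(r_k^2)$. A vector with
$a_k=0$ or $r_k=0$, respectively, vanishes almost surely. Continuity of
Gram--Schmidt orthogonalization on the remaining vectors gives
\begin{equation}\label{eq:gs}
 x_k=a_ke_k+o(1),\qquad y_k=r_kf_k+o(1).
\end{equation}

Suppose $a_k>0$. For $j<k$ we have $P_je_k=0$. If $f_j\ne0$, step 3 then gives
$\ip{We_k}{f_j}=\ip{e_k}{W^Tf_j}=\ip{e_k}{\tilde z_j}$. Combining this with
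step 2 yields the exact identity
\begin{equation}\label{eq:answer}
 We_k=z_k-\sum_{j<k}\ip{z_k}{f_j}f_j+\sum_{j<k}\ip{e_k}{\tilde z_j}f_j.
\end{equation}
The first sum is $o(1)$, since $z_k$ is independent of $f_j$ for $j<k$.

For the second sum, consider a single neuron. The variable
$\tilde z_j-b_j\zeta_{j+1}$ is centered and uncorrelated with every $\xi_l$ and
$\zeta_l$. By joint Gaussianity it is independent of $\F_K$. Consequently
\[
 \E[\tilde z_j\,\Delta_kX]=b_j\E[\zeta_{j+1}\Delta_kX]
 =\begin{cases}b_jd_{j+1},&k=j+1,\\0,&\text{otherwise.}\end{cases}
\]
By \eqref{eq:gs}, this is the limit of $a_k\ip{e_k}{\tilde z_j}$.

Now $\psi(h)=\sum_kx_k$, and $\norm W\le3$ with probability tending to one.
Multiply \eqref{eq:answer} by $a_k$ and sum over $k$. Since $a_{j+1}=0$ forces
$d_{j+1}=0$, we obtain
\[
 W\psi(h)=\sum_{k=0}^Ka_kz_k+\sum_{k=0}^Kb_kd_{k+1}f_k+o(1).
\]
On the other hand, $S=\sum_{k\ge1}\sigma_k\xi_k+\sum_{k\ge0}Y_k$, so
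\[
 h-u=\sum_{k=0}^K\sigma_{k+1}z_k+\sum_{k=0}^Kr_kf_k+o(1).
\]
Subtract these two expressions. The Gram matrix of the $z_k$ tends to the
identity, and the nonzero $f_k$ are orthonormal. The triangle inequality gives
the claim.
\end{proof}

\subsection{Inference at every gain}
\begin{theorem}[Dimension-free inference]\label{thm:main}
Let $\psi:\R\to[-M,M]$ be continuous, let $\nu$ be any input law, and let
$K\ge1$. There is a solver using at most $K$ forward and $K$ transposed products
whose output satisfies
\[
 \Res(h)\le\frac{3M(1+\ln K)}{K}
\]
with probability tending to one as $n\to\infty$. Its running time is
$O(Kn^2)+Cn$, where $C$ depends only on $\psi$, $\nu$, and $K$.
\end{theorem}
\begin{proof}
Take $\theta=1-(\ln K)/K$. Then $\theta>1/2$ and $\theta^K\le1/K$.
Theorem~\ref{thm:design} with $\eta=M/(2K)$ gives a table rule with defect below
$(3\ln K+5/2)M/K$. Apply Proposition~\ref{prop:realize} with the same $\eta$.

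For a table rule, $\E[S\mid\F_k]$ and $\E[X\mid\F_k]$ are finite sums of table
values $s$ and of values $\psi(U+s)$, with fixed Gaussian cell probabilities as
weights. Each takes a bounded number of operations per neuron. The projections
cost $O(K^2n)$ in total, and each product costs $O(n^2)$.
\end{proof}

\begin{remark}[Finding the table]
The table is chosen once for $(\psi,\nu,K)$. If the moments of table rules can
be computed to arbitrary precision, as for $\tanh$ with rational gain and
standard Gaussian inputs, enumeration finds it. Indeed, the defect bound is
strict and the defect is continuous in $\sigma$ and $b$, so rational data
suffice.
\end{remark}

\section{A linear obstruction for forward-only solvers}\label{sec:lower}
In this section $\psi$ is also $L$-Lipschitz. A solver is \emph{forward-only} if
it makes no transposed products. It may perform unlimited computation between
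products.

\subsection{The chaotic phase}
Let $B$ be a standard Brownian motion independent of $U$. For $0\le q\le Q$
define
\[
 V(Q)=\E\,\psi(U+B_Q)^2,\qquad
 C(q,Q)=\E\Bigl[\bigl(\E[\psi(U+B_Q)\mid U,B_q]\bigr)^2\Bigr].
\]
For $Q>0$ put $\chi(Q)=\E\,\psi'(U+B_Q)^2$. The function $C$ is continuous and
nondecreasing in $q$, and $C(Q,Q)=V(Q)$. The equation $V(Q)=Q$ has a solution,
and all its solutions lie in $[0,M^2]$.

\begin{definition}[Chaotic phase]
The pair $(\psi,\nu)$ is \emph{chaotic} if every solution of $V(Q)=Q$ has $Q>0$
and $\chi(Q)>1$.
\end{definition}

This is the criterion of~\cite{poole}, stated so as to allow several variance
fixed points. The condition $Q>0$ excludes the case $\psi(U)=0$, in which $h=u$
is already an equilibrium.

\begin{example}[Large gain]
Let $\psi=g\tanh$, and suppose $\nu$ is not concentrated at zero. Then $V(0)>0$.
Choose $R$ with $\nu([-R,R])\ge1/2$. For $g\ge1$ and $Q\le g^2$, the event
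$|U+B_Q|\le R+1$ has probability at least $1/(5g)$. Hence
$\chi(Q)\ge g/(5\cosh^4(R+1))$. The network is chaotic for all sufficiently
large $g$.
\end{example}

\begin{lemma}[The correlation map]\label{lem:corr}
Suppose $V(Q)=Q>0$. If $\chi(Q)>1$, then $C(q,Q)<q$ for some $q<Q$. If
$\chi(Q)\le1$, then every $q<Q$ satisfies $C(q,Q)>q$ and
$Q-C(q,Q)\le\chi(Q)(Q-q)$.
\end{lemma}
\begin{proof}
The difference $Q-C(q,Q)$ is the expected conditional variance of $\psi(U+B_Q)$
given $U$ and $B_q$. Therefore
\[
 (Q-q)\,\E\Bigl[\bigl(\E[\psi'(U+B_Q)\mid U,B_q]\bigr)^2\Bigr]
 \le Q-C(q,Q)\le(Q-q)\chi(Q).
\]
The lower bound follows from Cauchy--Schwarz against $B_Q-B_q$ and Gaussian
integration by parts. The upper bound is the Poincar\'e inequality.

As $q\uparrow Q$, the expectation on the left tends to $\chi(Q)$ by martingale
convergence. This proves the first assertion. The upper bound is strict unless
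$\psi$ is affine. A bounded affine $\psi$ is constant, and then $C(q,Q)=Q>q$.
This proves the second assertion.
\end{proof}

\subsection{A linear lower bound on the number of products}
\begin{theorem}[Forward-only lower bound]\label{thm:lower}
If $(\psi,\nu)$ is chaotic, there are $\varepsilon,\kappa>0$ with the following
property. For all large $n$, every forward-only solver making fewer than
$\lfloor\kappa n\rfloor$ products achieves $\Res(h)\le\varepsilon$ with
probability at most $e^{-\kappa n}$.
\end{theorem}
\begin{proof}
\emph{A uniform gap.} The function
\[
 Q\longmapsto\max\Bigl\{|V(Q)-Q|,\
 \max_{0\le q\le Q}\min\{q-C(q,Q),\,Q-q\}\Bigr\}
\]
is continuous on $[0,M^2]$. It is positive there by Lemma~\ref{lem:corr}. Choose
$\eta>0$ below its minimum. Then, for $Q\in[0,M^2]$,
\begin{equation}\label{eq:gap}
 |V(Q)-Q|\le\eta\quad\Longrightarrow\quad
 C(q,Q)+\eta<q\ \text{ for some }q\in[0,Q).
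\end{equation}

\emph{Normal form.} Fix the solver's random choices, and append a final query at
$x=\psi(h)$. Orthonormalize the queries and pad their number to
$m=\lfloor\kappa n\rfloor$. Call them $e_1,\ldots,e_m$, and let $P_k$ project
onto the span of the first $k$. As in Lemma~\ref{lem:fresh}, the answers
$z_k=We_k$ are independent standard Gaussian vectors, independent of $u$. The
projection $P_{k+1}$ is determined by $u,z_1,\ldots,z_k$.

For $c\in\R^m$ with $|c|\le M$, put
\[
 x^c=\psi\Bigl(u+\sum_jc_jz_j\Bigr),\qquad q_k(c)=\sum_{j\le k}c_j^2.
\]
We claim that, for small $\kappa$ and large $n$, the following bounds hold
simultaneously for all such $c$ and all $0\le k<m$, with probability at least
$1-e^{-\kappa n}$:
\begin{equation}\label{eq:uniform}
 \bigl|\norm{x^c}^2-V(|c|^2)\bigr|\le\frac\eta2,\qquad
 \norm{P_{k+1}x^c}^2\le C(q_k(c),|c|^2)+\frac\eta2.
\end{equation}

\emph{Proof of the claim.} Fix $c$ and $t>0$. For $0\le k\le m$, let
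$x^c_k=\E[x^c\mid u,z_1,\ldots,z_k]$. Its coordinates are independent, lie in
$[-M,M]$, and have second moment $C(q_k(c),|c|^2)$. By Hoeffding's inequality,
$\norm{x_k^c}^2$ is within $t$ of that value except with probability
$2e^{-2nt^2/M^4}$. For $k=m$ this controls $\norm{x^c}^2$.

Next condition on $u,z_1,\ldots,z_k$, with $k<m$. The coordinates of $x^c-x_k^c$
are independent and centered, and each lies in an interval of length $2M$. For a
fixed unit vector $e$, the event $\ip e{x^c-x_k^c}>t$ has probability at most
$e^{-nt^2/(2M^2)}$. The range of $P_{k+1}$ is fixed by the conditioning, and its
unit sphere has a $1/2$-net with at most $5^m$ points. Hence
\[
 \norm{P_{k+1}x^c}\le\norm{x_k^c}+2t
\]
except with probability $5^me^{-nt^2/(2M^2)}$.

Apply these bounds to every $k$ and to a $t$-net of the ball $|c|\le M$ with at
most $(1+2M/t)^m$ points. Except with probability $2e^{-n/2}$, we also have
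$\norm{\sum_jc_jz_j}\le3|c|$ for all $c$. On that event $c\mapsto x^c$ is
$3L$-Lipschitz. The maps $q_k$ are $2M$-Lipschitz on the ball, and $C$ is
uniformly continuous for $Q\le M^2$. A sufficiently small $t$, independent of
$m$ and $n$, therefore gives \eqref{eq:uniform} on the whole ball. The total
failure probability is at most
\[
 (m+1)(1+2M/t)^m\bigl(2e^{-2nt^2/M^4}+5^me^{-nt^2/(2M^2)}\bigr)+2e^{-n/2}.
\]
This is at most $e^{-\kappa n}$ for small $\kappa$ and large $n$.

\emph{The contradiction.} Choose $\varepsilon$ with $2ML\varepsilon\le\eta/2$.
Suppose that \eqref{eq:uniform} holds and $\Res(h)\le\varepsilon$. Take
$c_j=\ip x{e_j}$. Since $x$ was queried, $Wx=\sum_jc_jz_j$ and
$Q:=|c|^2=\norm x^2\le M^2$. Thus $\norm{x-x^c}\le L\varepsilon$. The squared
norms of corresponding projections of $x$ and $x^c$ differ by at most
$2ML\varepsilon$. It follows that
\[
 |V(Q)-Q|\le\eta,\qquad q_{k+1}(c)\le C(q_k(c),Q)+\eta\quad(0\le k<m).
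\]
Take $q<Q$ from \eqref{eq:gap}. Starting from $q_0(c)=0$, monotonicity of $C$
gives $q_k(c)\le q$ for every $k$. This contradicts $q_m(c)=Q$.
\end{proof}

The order $n$ is optimal. After $n$ forward products the solver knows $W$ and
can run the algorithm of Theorem~\ref{thm:main}.

\subsection{A fast solver and the scope of the obstruction}
The next statement is a form of the familiar convergence criterion for message
passing~\cite{bolthausen}. It shows that the hypothesis of
Theorem~\ref{thm:lower} is exact.

\begin{proposition}[Outside the chaotic phase]\label{prop:ordered}
If $(\psi,\nu)$ is not chaotic, then for every $\varepsilon>0$ a forward-only
solver achieves $\Res(h)\le\varepsilon$, with probability tending to one, using
a number of products independent of $n$. If some $Q=V(Q)>0$ has $\chi(Q)<1$,
this number is $O(\log(1/\varepsilon))$.
\end{proposition}
\begin{proof}
If $V(0)=0$, output $u$. Otherwise take $Q=V(Q)>0$ with $\chi(Q)\le1$. Define
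$q_0=0$ and $q_{k+1}=C(q_k,Q)$. By Lemma~\ref{lem:corr} and continuity, $q_k$
increases to $Q$, and $Q-q_k\le\chi(Q)^kQ$.

Put $\sigma_k^2=q_k-q_{k-1}$ for $1\le k<K$ and $\sigma_K^2=Q-q_{K-1}$. Use the
rule $S=\sum_k\sigma_k\xi_k$ with $b=0$. All $r_k$ vanish, so the solver is
forward-only. For $k<K$ we have $\norm{\E[X\mid\F_k]}^2=q_{k+1}$. Hence
$a_k=\sigma_{k+1}$ for $k\le K-2$, while $a_{K-1},a_K\le\sigma_K$. The defect is
at most $\sqrt2\,\sigma_K$. Apply Proposition~\ref{prop:realize} with $K$ large
enough.
\end{proof}

\section{Coordinatewise and low-rank extensions}

\subsection{Accuracy at every neuron}
A small root-mean-square residual permits large errors at a few neurons. We
remove them with a Kashin representation, computed by a variant of the
truncation iteration of Lyubarskii and Vershynin~\cite{lyubarskii}.

\begin{lemma}[Spreading a residual]\label{lem:spread}
There is an absolute constant $C_0$ such that the following holds with
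probability tending to one. For every $y\in\R^n$, one can use $O(\log n)$
products to find $v,w$ with $y=Wv+w$ and
$\norm v_\infty,\norm w_\infty\le C_0\norm y$.
\end{lemma}
\begin{proof}
The singular-value bound and a union bound over subsets give an absolute
$\kappa>0$ such that, with probability tending to one,
\[
 \norm W\le3,\qquad\norm{W_{J,J'}}\le\tfrac1{10},\qquad
 \norm{(I-WW^T)_{J,J'}}\le\tfrac1{10}
\]
for all index sets $J,J'$ of size at most $\kappa n$. For the last inequality,
apply the bound to the rows of $W$ indexed by $J\cup J'$.

Suppose $\norm y\le\rho$. Let $[\,\cdot\,]$ replace by zero all entries of
magnitude above $8\rho/\sqrt\kappa$. It changes at most $\kappa n$ entries of a
vector of norm at most $8\rho$. Put
\[
 s=y-[y],\qquad p=W^Ts,\qquad p'=s-Wp=(I-WW^T)s.
\]
Then $s$ has at most $\kappa n$ nonzero entries, $\norm p\le3\rho$, and
$\norm{p'}\le8\rho$. The submatrix bounds show that $p-[p]$ and $p'-[p']$ have
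norm at most $\rho/10$. Hence
\[
 y=W[p]+[y]+[p']+y',\qquad y'=W(p-[p])+(p'-[p']),\qquad\norm{y'}\le\rho/2.
\]
Start with $\rho=\norm y$, and repeat with $y'$ and $\rho/2$. After
$\lceil\log_2n\rceil$ rounds, every entry of the remainder is at most the
original $\norm y$ in magnitude. Let $v$ be the sum of the vectors $[p]$. Let
$w$ be the sum of the vectors $[y]+[p']$ and the final remainder. Summing the
geometric series of thresholds gives the bound.
\end{proof}

\begin{corollary}[Coordinatewise inference]\label{cor:uniform}
Let $\psi$ be bounded and $L$-Lipschitz, and fix $\varepsilon>0$. With
probability tending to one, $O(\log n)$ products and $O(n^2\log n)$ operations
produce $x$ with
\[
 \max_i\,\bigl|x_i-\psi(u_i+(Wx)_i)\bigr|\le\varepsilon.
\]
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:main} to obtain $\Res(h)\le\varepsilon/(C_0(1+L))$. Write
$h-u-W\psi(h)=Wv+w$ by Lemma~\ref{lem:spread}, and set $x=\psi(h)+v$. Then
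$u+Wx=h-w$. The error at neuron $i$ is at most $|v_i|+L|w_i|\le\varepsilon$.
\end{proof}

\subsection{Weights with a low-rank component}
Random weights plus a low-rank term are a common model of structured recurrent
networks~\cite{mastrogiuseppe}. Such a term does not change the number of
products.

\begin{theorem}[Low-rank structure]\label{thm:lowrank}
Fix $\ell$. Let $(u_i,A_i,A_i')$ be independent copies of
$(U,A,A')\in\R\times\R^\ell\times\R^\ell$, independent of $W$ and known to the
solver. Suppose $A$ and $A'$ are square integrable. Then Theorem~\ref{thm:main}
holds for the weights $W_{ij}+A_i\cdot A_j'/n$, with $C$ also depending on the
law of $(U,A,A')$.
\end{theorem}
\begin{proof}
Include $A,A'$ in $\F_0$ and among the arguments of a rule. Introduce a parameter
$\tau$ in the box $|\tau_j|\le M\norm{A'_j}$, and redefine
$Y_0=\Delta_0S-\tau\cdot A$. Proposition~\ref{prop:rule} holds for each $\tau$
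when $Z_0$ is taken with first coordinate $U+\tau\cdot A$.

In Theorem~\ref{thm:design}, append $\E[SA]$ and $\E[XA']$ to the moment vector.
Replace the constraint $\beta_0=0$ by
\[
 r_0^2=\beta_0-2\tau\cdot\E[SA]+\norm{\tau\cdot A}^2=0.
\]
This is affine in the moments and forces $\beta_0=\norm{\tau\cdot A}^2$. Enlarge
the bound on $\beta_0$ in $\mathcal C_0$ accordingly. Add $\tau$ to the
fixed-point problem, with update $\tau'=\E[XA']$, which lies in the box. The
decay estimate is unchanged. We obtain a table rule with the same defect bound
and with $|\tau-\E[XA']|$ arbitrarily small.

The solver obtains products with $W$ and $W^T$ by subtracting the known low-rank
part. In the proof of Proposition~\ref{prop:realize}, the $i$th coordinate of
$h-u$ gains the term $\tau\cdot A_i$. The low-rank weights contribute
$A_i\cdot n^{-1}\sum_jA_j'\psi(h_j)$, and this average tends to $\E[XA']$. The
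additional residual tends to $\norm{(\tau-\E[XA'])\cdot A}$, which can be
absorbed in the slack of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Guarantees at a glance}
Table~\ref{tab:summary} collects the bounds. In each row the accuracy is fixed
and $n\to\infty$.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
network & access & error measure & products\\
\midrule
not chaotic (Prop.~\ref{prop:ordered}) & $W$ & root mean square
 & bounded in $n$\\
chaotic (Thm.~\ref{thm:lower}) & $W$ & root mean square
 & $\Theta(n)$ for small $\varepsilon$\\
any gain (Thms.~\ref{thm:main}, \ref{thm:lowrank}) & $W,W^T$ & root mean square
 & $O((M/\varepsilon)\log(M/\varepsilon))$\\
any gain (Cor.~\ref{cor:uniform}) & $W,W^T$ & every coordinate & $O(\log n)$\\
\bottomrule
\end{tabular}
\caption{Query complexity of inference for bounded activations. The third row
needs only continuity. The other rows assume a Lipschitz activation.}
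\label{tab:summary}
\end{table}

\section{Conclusion}
Approximate inference in a Gaussian equilibrium network is tractable at every
gain. Lemma~\ref{lem:step} supplies a planar martingale step for an arbitrary
activation, and Theorem~\ref{thm:design} arranges these steps so that their
final sizes decay geometrically. Theorem~\ref{thm:main} turns the result into a
solver with residual $3M(1+\ln K)/K$ after $2K$ products. For solvers that never
use the transpose, Theorem~\ref{thm:lower} and Proposition~\ref{prop:ordered}
identify the edge of chaos as the exact point where the number of products
changes from bounded to linear in $n$.

We do not know the optimal dependence on $\varepsilon$, or whether the table can
be replaced by a computation polynomial in $1/\varepsilon$. It also remains open
whether an exact equilibrium of a chaotic network can be approximated to
arbitrary precision in polynomial time.

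\end{document}
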